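\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tO}{\widetilde{O}}

\title{Training Dynamics of Transformers for Word Co-occurrence:\\ A Short Proof via One Reference Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Detecting whether two words occur together is one of the few tasks for which the joint training of all the weight matrices of a softmax transformer has been analyzed. Yang, Kailkhura, Wang and Liang showed that gradient flow on this task passes through two phases and reaches nearly zero training and test loss, and they described the attention matrix that it learns. We give a short, self-contained proof of these results for the same model and random initialization. We write down an explicit curve in $\R^3$ and show, with one Gr\"onwall inequality, that the MLP outputs on the two target words and the common word follow it for polynomially long time. Both phases, the automatic balancing of gradients and the decay of the loss then follow by substitution. The proof also determines the leading constants of the learned attention coefficients. It shows that they contain a factor $\log^2 m$, where $m$ is the embedding dimension, which the original statement suppresses.
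\end{abstract}

\section{Introduction}

Transformers \cite{VSP17} are trained by updating their query, key, value and MLP weights together. Since these updates are coupled through a softmax, theoretical studies often merge some of the matrices, train them in turn, or start from a specially chosen point.

Yang, Kailkhura, Wang and Liang \cite{YKWL24} avoided these simplifications for the task of recognizing the co-occurrence of two words. Their main theorem (Theorem 3.3 there) states that gradient flow reaches polynomially small training and test loss, and it gives the signs and sizes of the learned attention coefficients. Two companion theorems describe the phases that lead there. Their proof analyzes the phases separately. In the first, it follows the gradients of four groups of samples through a sequence of crossing times. In the second, it differentiates ratios of these gradients and locates the root of a quadratic with time-dependent coefficients. This yields a property called automatic balancing of gradients, from which the decay of the loss is derived.

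We show that these steps can be replaced by a comparison with one explicit curve. The paper makes three contributions.
\begin{itemize}
\item We prove the main theorem of \cite{YKWL24} and both phase theorems by a single continuity argument that starts at time zero. The only outside results that we use are standard tail bounds for Gaussian vectors.
\item We obtain automatic balancing as a consequence, with its constants: the gradients of the four groups approach the proportions $7:5:5:0$, up to a small error.
\item We determine to leading order all nine attention coefficients among the target words and the common word. This shows that the $\Theta(\cdot)$ in the original main theorem must be read as $\widetilde\Theta(\cdot)$; see Remark~\ref{rem:log}.
\end{itemize}

\subsection{Related Work}

\noindent\textbf{Training transformers.}
The closest work is \cite{YKWL24}, which contains the only earlier proof of these theorems that we know. We keep three of its ideas: tracking inner products of weights, controlling them by continuity while the softmax is nearly uniform, and isolating the update of $W_V$ as the main term in the motion of the MLP output. Later work treats related models. Han and Ghoshdastidar \cite{HG26} analyze stagewise training for the occurrence of one word. Im et al.\ \cite{IOFL26} describe early training through the leading terms of the gradients. Varre et al.\ \cite{VRF26} and Vashisht and Ramaswamy \cite{VR26} study how gradient flow sharpens attention.

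\medskip\noindent\textbf{Logistic regression and wide networks.}
Our curve comes from Soudry et al.\ \cite[Theorems 3 and 4]{SHN18}. For linear logistic regression on separable data, they compare the iterate with $\hat w\log t+\tilde w$, where $\hat w$ is the maximum margin vector and $\tilde w$ is determined by the dual variables. That a wide network can behave like a linear classifier for a long time is also well known \cite{COB19,MGW20}, as is the device of bounding the movement of the weights by the accumulated loss derivatives \cite{JT20}.

\medskip
What we add is that the comparison of \cite{SHN18} is stable enough to absorb every error made by the transformer, and that it supplies in turn all the bounds needed to keep those errors small. We prove this directly and invoke no theorem from these papers.

\section{Problem Setting}

\noindent\textbf{Notations.}
Norms are Euclidean, and a dot denotes $d/dt$. The symbols $O,\Omega,\Theta$ hide absolute constants only. The parameters $A,P,\eps,\lambda$ are introduced in Condition~\ref{cond}. A tilde hides factors $C\lambda^{C}$ with $C=C(A,P)$. We write $o(1)$ for a quantity that tends to zero as $m\to\infty$ with $A,P$ fixed; such a quantity is smaller than $\eps$ for large $m$.

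\subsection{Data Model}

The data, the network and the training rule are those of \cite{YKWL24}.

\begin{definition}[Data distribution]
Let $\mu_1,\dots,\mu_d$ be an orthonormal basis of $\R^d$. Call $\mu_1,\mu_2$ the targets, $\mu_3$ the common token, and the others irrelevant. A sample $(X,y)\sim\mathcal D$, with $X=[x_1,\dots,x_L]$, has type $\tau\in[4]$ with probability $\omega_\tau$, where $\omega=(\frac12,\frac16,\frac16,\frac16)$. According to its type, it contains one copy of each token in
\[
\{\mu_1,\mu_2,\mu_3\},\qquad\{\mu_1,\mu_3\},\qquad\{\mu_2,\mu_3\},\qquad\text{or}\qquad\{\mu_3\},
\]
at uniformly random positions. The other positions hold independent uniform irrelevant tokens. The label is $y=1$ for type $1$ and $y=-1$ otherwise.
\end{definition}

Fix a training set $\{(X^{(i)},y_i)\}_{i=1}^n$, and let $I_\tau$ index its samples of type $\tau$.

\begin{assumption}\label{ass}
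We have $|I_\tau|=\omega_\tau n$ for each $\tau$, and no irrelevant token occurs twice in the training set.
\end{assumption}

In particular $d-3\ge n(L-3)$, and the tokens of $X^{(i)}$ are indexed by a set $J_i\subseteq[d]$ of size $L$.

\subsection{Transformer Architecture and Training}

The network has matrices $W_Q,W_K,W_V\in\R^{m\times d}$, an MLP matrix $W\in\R^{m_1\times m}$ with rows $w_j^\top$, and output signs $\zeta_j$. It computes
\[
F(X)=\sum_{l=1}^L\sum_{j=1}^{m_1}\zeta_j\,w_j^\top W_VX\,\mathrm{Softmax}\Big(\frac{X^\top W_K^\top W_Qx_l}{\sqrt m}\Big).
\]
For $a,b\in[d]$ we abbreviate
\[
k_a=W_K\mu_a,\quad q_a=W_Q\mu_a,\quad v_a=W_V\mu_a,\quad u=\sum_j\zeta_jw_j,\quad G_a=\ip{u,v_a},\quad S_{ab}=\ip{k_a,q_b}.
\]
Thus $G_a$ is the linear MLP function $G(\mu_a)$ of \cite{YKWL24}, and $S_{ab}=\mu_a^\top W_K^\top W_Q\mu_b$.

\medskip\noindent\textbf{Initialization.}
The signs $\zeta_j$ are uniform in $\{\pm1\}$ and stay fixed. The entries of $W$ are $\mathcal N(0,\sigma_1^2)$, and those of $W_Q,W_K,W_V$ are $\mathcal N(0,\sigma_0^2)$. All are independent.

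\medskip\noindent\textbf{Training.}
Let $\ell(z)=\log(1+e^{-z})$ and $g(z)=-\ell'(z)=1/(1+e^z)$. Put $F_i=F(X^{(i)})$ and $g_i=g(y_iF_i)$. All four matrices follow the gradient flow of $\widehat L=\frac1n\sum_i\ell(y_iF_i)$. The test loss is $L_{\mathcal D}=\E_{\mathcal D}\,\ell(yF(X))$.

\begin{condition}\label{cond}
Fix any $A\ge1$, $P>0$ and $\eps\in(0,\eps_0]$, where $\eps_0$ is a small absolute constant. Let $m$ be sufficiently large in terms of $A,P,\eps$. For $\delta\in(0,1)$ put $\lambda=\log(md/\delta)$, and assume:
\begin{itemize}
\item $N:=\min\{m/m_1,\ m/L^2,\ n/L,\ L\}\ge\lambda^{4A+4}$;
\item both $\sigma_0^2Lm$ and $\sigma_1^2m_1$ lie in $[\lambda^{-A},\lambda^A]$;
\item $\sigma_0\sigma_1\sqrt{Lmm_1\lambda}\le\eps$.
\end{itemize}
\end{condition}

This is Condition 1 of \cite{YKWL24} with its unspecified logarithmic factors written out. The last item chooses these factors so that the initial output is at most a small constant, as is done in Lemma D.6 and Appendices E and F there. We need only $n\ge\widetilde\Omega(L)$ in place of $n\ge\widetilde\Omega(L^2)$, and no lower bound on $m_1$.

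\section{Main Results}

\noindent\textbf{Challenges.}
The signs in the theorems below depend on differences between the gradients of positive and negative samples. These gradients all tend to zero, so their ratios must be controlled for polynomially long time.

\medskip\noindent\textbf{Our General Idea.}
With uniform attention, the vector $(G_1,G_2,G_3)$ nearly performs logistic regression on four points, at speed
\[
\kappa=\sigma_1^2mm_1=\widetilde\Theta(m).
\]
That problem has an explicit approximate solution, and convexity keeps the true trajectory close to it. An additive error in $(G_1,G_2,G_3)$ causes only a multiplicative error in each $g_i$, so this controls all the ratios at once.

\medskip
Under Assumption~\ref{ass} and Condition~\ref{cond}, the following three theorems hold together with probability at least $1-\delta$ over the initialization.

\begin{theorem}[Phase 1]\label{thm:phase1}
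There is an absolute constant $C_1$ such that the following hold with $T_1=C_1/\kappa=\tO(1/m)$.
\begin{itemize}
\item At time $T_1$ we have $G_1,G_2,-G_3\ge1$, and $y_iF_i\ge1$ for all $i$.
\item On $[0,T_1]$, the change from initialization is $\tO(1/m)$ for every $\ip{w_j,w_{j'}}$ and $\ip{v_a,v_b}$, it is $\tO(1/(Lm^{3/2}))$ for every $S_{ab}$, and it is $\tO(1/m^2)$ for every $\ip{k_a,k_b}$ and $\ip{q_a,q_b}$.
\item $\widehat L^{(T_1)}=\Theta(1)$.
\end{itemize}
\end{theorem}

So the samples are classified correctly before the attention has moved appreciably. The rates in the second item give the formal version of this theorem in Appendix E of \cite{YKWL24}.

\begin{theorem}[Phase 2]\label{thm:phase2}
Let $T_2=m^P$. Throughout $[T_1,T_2]$:
\begin{itemize}
\item $S_{12}$ and $S_{21}$ strictly increase, while $S_{31}$ and $S_{32}$ strictly decrease;
\item $\ip{v_1,v_2}$ strictly increases, while $\ip{v_1,v_3}$ and $\ip{v_2,v_3}$ strictly decrease;
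\item $G_1,G_2,-G_3\ge1$;
\item $G_1+G_2+G_3\ge1$, \ $G_1+G_3\le-1$, \ and \ $G_2+G_3\le-1$.
\end{itemize}
\end{theorem}

The bound on $-G_3$ is misprinted with the opposite inequality in \cite[Theorem 3.2]{YKWL24}; we use the direction given in Section 4.2 there. For the main theorem, define
\[
\beta=\frac{\sigma_0^2m}{\sqrt m\,L\,\sigma_1^2mm_1},\qquad
\beta'=\frac{\sigma_0^2\sqrt m}{\sqrt m\,\sigma_1^2mm_1}=\frac{L}{\sqrt m}\,\beta\le\beta,\qquad
H=\begin{pmatrix}4&14&4\\14&4&4\\-6&-6&9\end{pmatrix}.
\]

\begin{theorem}[Near Minimum Loss and Attention]\label{thm:main}
Let $T^\star=m^P$ and $\Lambda_\star=1+\log(1+\kappa T^\star)$, so that $\frac12\log m\le\Lambda_\star\le(P+3)\log m$.
\begin{itemize}
\item Both $\widehat L^{(T^\star)}$ and $L_{\mathcal D}^{(T^\star)}$ are $O(1/(\kappa T^\star))$, and hence at most $m^{-P}$.
\item We have
\[
W_K^{(T^\star)\top}W_Q^{(T^\star)}=W_K^{(0)\top}W_Q^{(0)}+\sum_{a,b\in[d]}C_{ab}\,\mu_a\mu_b^\top,
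\]
where $C_{ab}=(H_{ab}+O(\eps))\,\beta\Lambda_\star^2$ for $a,b\le3$. In particular,
\[
C_{12},\ C_{21},\ -C_{31},\ -C_{32}=\Theta\big((\beta+\beta')\Lambda_\star^2\big)=\widetilde\Theta(\beta+\beta').
\]
If $\max(a,b)\ge4$, then $|C_{ab}|=O\big((\beta/n+\lambda\beta')\Lambda_\star^2\big)=\tO(\beta/n+\beta')$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:log}
In \cite[Theorem 3.3]{YKWL24} the four coefficients are printed as $\Theta(\beta+\beta')$. They are obtained there by integrating a $\widetilde\Theta$ estimate (Lemma 4.6 there), so logarithms are suppressed. These logarithms cannot be removed. By \eqref{eq:integrated} below, $C_{12}/(\beta+\beta')=\Omega(\log^2m)$ at every time in $[1,m^P]$, for every $P$.
\end{remark}

\section{Proof Outline: Tracking a Reference Curve}

This section constructs the curve and states the two lemmas that give the theorems. The appendices contain the complete proofs. Throughout, $0\le t\le m^P$ and
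\[
s=1+\kappa t,\qquad\Lambda=1+\log s,\qquad\rho=\sigma_0^2m,\qquad\eta=\lambda/\sqrt m,\qquad\theta=(G_1,G_2,G_3).
\]

\subsection{The Reference Curve}

If attention is uniform and the irrelevant tokens are ignored, a sample of type $\tau$ has margin $\ip{\xi_\tau,\theta}$, where
\[
\xi_1=(1,1,1),\qquad\xi_2=(-1,0,-1),\qquad\xi_3=(0,-1,-1),\qquad\xi_4=(0,0,-1).
\]
The corresponding loss is $\Phi(\theta)=\sum_\tau\omega_\tau\ell(\ip{\xi_\tau,\theta})$. The maximum margin vector of these four points is
\begin{equation}\label{eq:dual}
\hat\theta=(2,2,-3)=7\xi_1+5\xi_2+5\xi_3.
\end{equation}
Following \cite{SHN18}, we shift $\hat\theta\log s$ so that the first three types have gradients close to $7/s$, $5/s$ and $5/s$. Define
\[
\bar\theta(s)=\Big(\log\frac{s^2}{420},\ \log\frac{s^2}{420},\ -\log\frac{s^3}{12600}\Big).
\]
Its four margins $\ip{\xi_\tau,\bar\theta}$ are $\log\frac s{14}$, $\log\frac s{30}$, $\log\frac s{30}$ and $\log\frac{s^3}{12600}$. Hence
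\begin{equation}\label{eq:weights}
\big(\omega_\tau\,g(\ip{\xi_\tau,\bar\theta})\big)_{\tau=1}^4=\Big(\frac7{s+14},\ \frac5{s+30},\ \frac5{s+30},\ \frac{2100}{s^3+12600}\Big)=\frac{(7,5,5,0)}s+O(s^{-2}).
\end{equation}
Now $d\bar\theta/ds=\hat\theta/s$ and $-\nabla\Phi(\theta)=\sum_\tau\omega_\tau g(\ip{\xi_\tau,\theta})\xi_\tau$. So \eqref{eq:dual} and \eqref{eq:weights} give an absolute constant $D$ with
\begin{equation}\label{eq:defect}
\Big\|\frac{d\bar\theta}{ds}+\nabla\Phi(\bar\theta)\Big\|\le\frac D{s^2}\qquad(s\ge1).
\end{equation}
We fix the absolute constant $R=2\big(1+\norm{\bar\theta(1)}+2D\big)$.

\subsection{The Flow Follows the Curve}

\begin{definition}[Regular time]\label{def:regular}
A time $t$ is regular if the following hold at $t$.
\begin{itemize}
\item[(R1)] $\norm{\theta-\bar\theta(s)}\le R$.
\item[(R2)] $|G_a-G_a^{(0)}|\le\eps/L$ for all $a\ge4$.
\item[(R3)] $\big|\norm u^2-\kappa\big|\le2\kappa\eta$, and the Gram matrices of the two families $(v_1,\dots,v_d)$ and $(k_1,\dots,k_d,q_1,\dots,q_d)$ are entrywise within $2\rho\eta$ of $\rho I$.
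\end{itemize}
\end{definition}

\begin{lemma}[Tracking]\label{lem:tracking}
Every $t\in[0,m^P]$ is regular, and $\norm{\theta-\bar\theta(s)}=O(\eps+s^{-\gamma})$ for an absolute constant $\gamma>0$.
\end{lemma}

The reason is as follows. Near the curve every $g_i$ is $O(1/s)$, and the time integral of $1/s$ is only $\tO(1/m)$. This is too little to break (R2) or (R3). These two conditions make $\theta$ follow the gradient flow of $\Phi$ with error $O(\eps/s)$. Near the curve $\Phi$ has curvature $\Omega(1/s)$, so this error displaces $\theta$ by only $O(\eps)$, and (R1) persists.

\subsection{Automatic Balancing and the Evolution of Attention}

Let $\alpha_\tau=\frac1n\sum_{i\in I_\tau}g_i$ and $\chi=\eps+1/\Lambda$. Substituting the curve into the equations of motion gives the next lemma.

\begin{lemma}[Leading terms]\label{lem:leading}
For all $t\in[0,m^P]$,
\begin{equation}\label{eq:balance}
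\theta=\Lambda\big(\hat\theta+O(\chi)\big),\qquad s\,(\alpha_1,\alpha_2,\alpha_3,\alpha_4)=(7,5,5,0)+O(\chi).
\end{equation}
For $a,b\le3$,
\begin{equation}\label{eq:drift}
\frac d{dt}\ip{v_a,v_b}=\frac{2\Lambda}s\big(\hat\theta_a\hat\theta_b+O(\chi)\big),\qquad
\frac{dS_{ab}}{ds}=\frac{2\beta\Lambda}s\big(H_{ab}+O(\chi)\big).
\end{equation}
If $\max(a,b)\ge4$, then $dS_{ab}/ds=O\big((\beta/n+\lambda\beta')\Lambda/s\big)$.
\end{lemma}

The second formula in \eqref{eq:balance} is the automatic balancing of gradients. Phase 1 is the interval on which $s$ is bounded. Phase 2 begins when $\chi$ is small enough for the leading terms to determine all the signs.

\section{Discussion and Future Directions}

We have derived both phases, the loss bounds and the learned attention from one approximate solution of a three-dimensional convex problem. The proof also shows that every attention weight stays within a factor $1+O(1/m)$ of uniform up to time $m^P$. The attention matrix therefore records the co-occurrence structure, while the margin on this time scale comes from the value and MLP weights.

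We have not optimized the constants, and the results concern large $m$. Our argument does not cover scalings or times at which attention becomes far from uniform. It would be interesting to find reference curves for those regimes, and for a nonlinear MLP.

\begin{thebibliography}{YKWL24}
\bibitem[COB19]{COB19} L.~Chizat, E.~Oyallon and F.~Bach. On lazy training in differentiable programming. NeurIPS, 2019.
\bibitem[HG26]{HG26} Y.~Han and D.~Ghoshdastidar. Training dynamics of transformers on unbounded inputs: Attention learning can lag output layer learning. arXiv:2610.20337, 2026.
\bibitem[IOFL26]{IOFL26} S.~Im, C.~Oh, Z.~Fang and S.~Li. How do transformers learn to associate tokens: Gradient leading terms bring mechanistic interpretability. ICLR, 2026. arXiv:2601.19208.
\bibitem[JT20]{JT20} Z.~Ji and M.~Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020. arXiv:1909.12292.
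\bibitem[MGW+20]{MGW20} E.~Moroshko, S.~Gunasekar, B.~Woodworth, J.~D.~Lee, N.~Srebro and D.~Soudry. Implicit bias in deep linear classification: Initialization scale vs training accuracy. arXiv:2007.06738, 2020.
\bibitem[SHN+18]{SHN18} D.~Soudry, E.~Hoffer, M.~S.~Nacson, S.~Gunasekar and N.~Srebro. The implicit bias of gradient descent on separable data. JMLR 19, 2018. arXiv:1710.10345.
\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[VR26]{VR26} R.~Vashisht and H.~G.~Ramaswamy. Faster query-key learning sharpens attention in self-attention models. arXiv:2608.06776, 2026.
\bibitem[VRF26]{VRF26} A.~Varre, M.~Rofin and N.~Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248, 2026.
\bibitem[VSP+17]{VSP17} A.~Vaswani et al. Attention is all you need. NeurIPS, 2017.
\bibitem[YKWL24]{YKWL24} H.~Yang, B.~Kailkhura, Z.~Wang and Y.~Liang. Training dynamics of transformers to recognize word co-occurrence via gradient flow analysis. NeurIPS, 2024. arXiv:2410.09605.
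\end{thebibliography}

\appendix

\section{Gradient Flow Dynamical System}

The flow exists for all time. Indeed, $\widehat L$ is smooth and nonnegative, so the integral of the squared speed is at most $\widehat L^{(0)}$, and the parameters stay bounded on bounded intervals.

In sample $i$, query $b$ gives key $a$ the weight $p^{(i)}_{ab}=e^{S_{ab}/\sqrt m}/\sum_{c\in J_i}e^{S_{cb}/\sqrt m}$, and $F_i=\sum_{a,b\in J_i}p^{(i)}_{ab}G_a$. So $\widehat L$ is a function of $G$ and $S$, with
\begin{align}
r_a&:=-\frac{\partial\widehat L}{\partial G_a}=\frac1n\sum_{i:\,a\in J_i}g_iy_i\sum_{b\in J_i}p^{(i)}_{ab},\label{eq:r}\\
M_{ab}&:=-\frac{\partial\widehat L}{\partial S_{ab}}=\frac1{n\sqrt m}\sum_{i:\,a,b\in J_i}g_iy_i\,p^{(i)}_{ab}\Big(G_a-\sum_{c\in J_i}p^{(i)}_{cb}G_c\Big).\label{eq:M}
\end{align}
Put $h=\sum_ar_av_a$. Since the $\mu_a$ are orthonormal, the chain rule gives the exact equations
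\begin{equation}\label{eq:flow}
\dot w_j=\zeta_jh,\qquad\dot u=m_1h,\qquad\dot v_a=r_au,\qquad\dot k_a=\sum_bM_{ab}q_b,\qquad\dot q_b=\sum_aM_{ab}k_a.
\end{equation}

\section{Initialization}

We first collect the consequences of Condition~\ref{cond}. Both $\kappa/m$ and $\rho L$ lie in $[\lambda^{-A},\lambda^A]$. Since $\lambda^{2A}\le m$, we have $\sqrt m\le\kappa\le m^2$, and so $\Lambda\le(P+3)\log m\le(P+3)\lambda$. By substitution, each of the following is at most $(P+3)^2\lambda^{2A+1}N^{-1/2}\le(P+3)^2/\lambda$:
\begin{equation}\label{eq:small}
\rho\lambda,\quad L\eta,\quad\frac{L\Lambda}m,\quad\frac{L\Lambda}n,\quad\frac{m_1\rho L\Lambda}\kappa,\quad\frac{m_1L\Lambda^2}{\kappa^2\eta},\quad\frac{\Lambda^2}{\kappa\rho\eta}\quad=\ o(1).
\end{equation}

\begin{lemma}[Initial values]\label{lem:init}
With probability at least $1-\delta$, the following hold at $t=0$.
\begin{itemize}
\item[(a)] (R3) holds with $\eta$ in place of $2\eta$, and $\norm x^2\le2\kappa$ for all $x\in\{u,w_1,\dots,w_{m_1}\}$.
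\item[(b)] For each such $x$, we have $\big|\sum_{a\in J}\ip{x,v_a}\big|\le4\eps\sqrt{|J|/L}$ whenever $J$ is a singleton, one of the sets $J_i\setminus[3]$, or $[d]\setminus[3]$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $z,z'$ be independent standard Gaussian vectors in $\R^m$. Since $\eta\le1$, Bernstein's inequality \cite[Section 2.8]{Ver18} shows that each of the events $|\norm z^2-m|>\eta m$ and $|\ip{z,z'}|>\eta m$ has probability at most $2e^{-\Omega(\eta^2m)}=2e^{-\Omega(\lambda^2)}$. The vectors $k_a,q_a,v_a$ are independent $\mathcal N(0,\sigma_0^2I)$, while $u\sim\mathcal N(0,\sigma_1^2m_1I)$ and $w_j\sim\mathcal N(0,\sigma_1^2I)$. A union bound over $O(d^2+m)=O(e^{2\lambda})$ events shows that (a) fails with probability at most $e^{-\lambda}\le\delta/2$.

Now condition on $W$ and $\zeta$, and suppose that $\norm x^2\le2\kappa$. The sum in (b) is a centered Gaussian of variance $\sigma_0^2\norm x^2|J|\le2\eps^2|J|/(L\lambda)$. It violates the bound with probability at most $2e^{-4\lambda}$. There are at most $6md$ pairs $(x,J)$, and $12md\,e^{-4\lambda}\le\delta/2$.
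\end{proof}

We work on this event from now on. Note that $\norm{\theta^{(0)}}\le1$ by (b), so $t=0$ is regular.

\section{Training Dynamics: Following the Curve}

We use the elementary facts that $g(z)\le\ell(z)\le e^{-z}$, that $\ell''(z)\ge e^{-|z|}/4$, and that $\log g$ is $1$-Lipschitz. For an input $X$, let $Z(X)$ be the sum of $G_a^{(0)}$ over its irrelevant tokens $\mu_a$, counted with multiplicity.

\subsection{Gradients at a Regular Time}

\begin{lemma}[Bounds at a regular time]\label{lem:regular}
At a regular time the following hold.
\begin{itemize}
\item[(a)] $G_a=O(\Lambda)$ for all $a$, and $G_a=O(\eps)$ for $a\ge4$. Also $\ip{\xi_\tau,\theta}\ge\log s-O(1)$ for all $\tau$, and $\ip{\xi_\tau,\theta}=\log s+O(1)$ for $\tau\le3$.
\item[(b)] For every $(X,y)$ of type $\tau$ in the support of $\mathcal D$, all attention weights are $(1+O(1/m))/L$, and
\[
yF(X)=\ip{\xi_\tau,\theta}+yZ(X)+O(\eps).
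\]
\item[(c)] For $i\in I_\tau$, we have $y_iF_i=\ip{\xi_\tau,\theta}+O(\eps)$ and $g_i=(1+O(\eps))\,g(\ip{\xi_\tau,\theta})=O(1/s)$.
\item[(d)] $(r_1,r_2,r_3)=\sum_\tau\alpha_\tau\xi_\tau+O(\eps/s)=-\nabla\Phi(\theta)+O(\eps/s)$.
\item[(e)] $r_a=O(1/s)$ for all $a$, \ $r_a=O(1/(ns))$ for $a\ge4$, and $\sum_a|r_a|=O(L/s)$. Every row and every column of $M$ has $\ell_1$ norm $O(\Lambda/(s\sqrt m))$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from (R1), the formula for $\bar\theta$, (R2) and Lemma~\ref{lem:init}(b).

By (R3) and \eqref{eq:small}, every softmax argument satisfies $|S_{ab}|/\sqrt m\le2\rho\lambda/m\le1/m$. This gives the attention weights in (b). Hence $F(X)$ is the sum of the $G_a$ over the $L$ tokens of $X$, up to $O(L\Lambda/m)=o(1)$. By (R2), replacing the irrelevant $G_a$ by their initial values costs at most $\eps$. This proves (b).

For training samples, $|Z(X^{(i)})|\le4\eps$ by Lemma~\ref{lem:init}(b). So (c) follows from (a), (b) and the stated properties of $g$.

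For (d) and (e), insert (a)--(c) into \eqref{eq:r} and \eqref{eq:M}. Each row and each column of $p^{(i)}$ sums to $1+O(1/m)$, each sample has $L$ tokens, and each irrelevant token lies in at most one sample.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tracking}}

Let $t^\dagger\le m^P$ be the largest time such that all of $[0,t^\dagger]$ is regular. We show that every inequality in Definition~\ref{def:regular} is strict on $[0,t^\dagger]$. By continuity this forces $t^\dagger=m^P$. All integrals below use $dt/s=d\Lambda/\kappa$.

\medskip\noindent\textbf{Step 1: (R3).}
By \eqref{eq:flow} and Lemma~\ref{lem:regular}(a),(e),
\begin{equation}\label{eq:gram}
\frac d{dt}\norm u^2=2m_1\sum_ar_aG_a=O\Big(\frac{m_1L\Lambda}s\Big),\qquad
\frac d{dt}\ip{v_a,v_b}=r_aG_b+r_bG_a=O\Big(\frac\Lambda s\Big).
\end{equation}
Keys and queries have norm $O(\sqrt\rho)$. By \eqref{eq:flow} and the bound on $M$, an inner product of two of them has derivative $O(\rho\Lambda/(s\sqrt m))$. Integrating, the changes in these three kinds of quantity are respectively
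\begin{equation}\label{eq:changes}
O\Big(\frac{m_1L\Lambda^2}\kappa\Big),\qquad O\Big(\frac{\Lambda^2}\kappa\Big),\qquad O\Big(\frac{\rho\Lambda^2}{\kappa\sqrt m}\Big).
\end{equation}
By \eqref{eq:small}, the first is $o(\kappa\eta)$ and the other two are $o(\rho\eta)$. With Lemma~\ref{lem:init}(a), this makes (R3) strict.

\medskip\noindent\textbf{Step 2: (R2).}
By \eqref{eq:flow}, $\dot G_a=\norm u^2r_a+m_1\sum_br_b\ip{v_a,v_b}$. By (R3), the last sum has absolute value at most $\rho|r_a|+2\rho\eta\sum_b|r_b|=O(\rho/s)$. Therefore
\begin{equation}\label{eq:G}
\frac{dG_a}{ds}=(1+O(\eta))\,r_a+O\Big(\frac{m_1\rho}{\kappa s}\Big).
\end{equation}
For $a\ge4$, integration and \eqref{eq:small} give $|G_a-G_a^{(0)}|=O(\Lambda/n+m_1\rho\Lambda/\kappa)=o(1/L)$. So (R2) is strict.

\medskip\noindent\textbf{Step 3: (R1).}
By \eqref{eq:G} and Lemma~\ref{lem:regular}(d), $d\theta/ds=-\nabla\Phi(\theta)+O(\eps/s)$. Put $\Delta=\theta-\bar\theta$. Then \eqref{eq:defect} gives
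\[
\frac{d\Delta}{ds}=-\big(\nabla\Phi(\theta)-\nabla\Phi(\bar\theta)\big)+E,\qquad\norm E\le\frac D{s^2}+O\Big(\frac\eps s\Big).
\]
At any point $x$ within distance $R$ of $\bar\theta(s)$, the first three margins are $\log s+O(1)$. The vectors $\xi_1,\xi_2,\xi_3$ span $\R^3$, so
\[
\nabla^2\Phi(x)\succeq\sum_{\tau\le3}\omega_\tau\,\ell''(\ip{\xi_\tau,x})\,\xi_\tau\xi_\tau^\top\succeq\frac\gamma s\,I
\]
for an absolute constant $\gamma\in(0,\frac12]$. By (R1), this applies on the segment from $\bar\theta$ to $\theta$. Hence the locally Lipschitz function $\norm\Delta$ satisfies, almost everywhere,
\[
\frac d{ds}\norm\Delta\le-\frac\gamma s\norm\Delta+\frac D{s^2}+O\Big(\frac\eps s\Big).
\]
Multiply by $s^\gamma$ and integrate from $s=1$. Since $\int_1^\infty s^{\gamma-2}ds\le2$, we obtain
\[
\norm{\Delta(s)}\le\big(\norm{\Delta(1)}+2D\big)s^{-\gamma}+O(\eps)\le\frac R2\,s^{-\gamma}+O(\eps).
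\]
Neither $R$ nor the implied constant depends on $\eps$. So (R1) is strict if $\eps_0$ is small enough. The last display is also the claimed estimate. \qed

\subsection{Proof of Lemma~\ref{lem:leading}}

By Lemma~\ref{lem:tracking}, $\norm{\theta-\bar\theta}=O(\chi)$, because $s^{-\gamma}=O(1/\Lambda)$. Since $\bar\theta=\Lambda\hat\theta+O(1)$, the first formula of \eqref{eq:balance} follows. Lemma~\ref{lem:regular}(c) and the Lipschitz property of $\log g$ give $\alpha_\tau=(1+O(\chi))\,\omega_\tau g(\ip{\xi_\tau,\bar\theta})$. With \eqref{eq:weights}, this is the second formula.

Lemma~\ref{lem:regular}(d) and \eqref{eq:dual} now give $s(r_1,r_2,r_3)=\hat\theta+O(\chi)$. Substituting in \eqref{eq:gram} proves the first formula of \eqref{eq:drift}.

For the scores, \eqref{eq:flow}, (R3) and Lemma~\ref{lem:regular}(e) give
\[
\dot S_{ab}=\sum_cM_{ac}\ip{q_c,q_b}+\sum_cM_{cb}\ip{k_a,k_c}=2\rho M_{ab}+O\Big(\frac{\rho\eta\Lambda}{s\sqrt m}\Big).
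\]
After division by $\kappa$, this reads
\begin{equation}\label{eq:S}
\frac{dS_{ab}}{ds}=2\beta\,L\sqrt m\,M_{ab}+O\Big(\frac{\lambda\beta'\Lambda}s\Big),\qquad\text{where }\lambda\beta'=L\eta\beta=o(\beta).
\end{equation}
If $\max(a,b)\ge4$, at most one sample contributes to \eqref{eq:M}. Then $L\sqrt m\,M_{ab}=O(\Lambda/(ns))$, which proves the last claim of the lemma.

Now let $a,b\le3$. By Lemma~\ref{lem:regular}(a),(b), $\sum_cp^{(i)}_{cb}G_c=O(\Lambda/L+\eps)=O(\eps\Lambda)$. Hence
\[
L\sqrt m\,M_{ab}=G_a\cdot\frac1n\sum_{i:\,a,b\in J_i}g_iy_i+O\Big(\frac{\eps\Lambda}s\Big).
\]
The signed average is evaluated by \eqref{eq:balance}:
\[
\begin{array}{c|cccc}
\{a,b\}&\{1,2\}&\{1\},\{1,3\}&\{2\},\{2,3\}&\{3\}\\\hline
\text{average}&\alpha_1&\alpha_1-\alpha_2&\alpha_1-\alpha_3&\alpha_1-\alpha_2-\alpha_3-\alpha_4\\
s\times\text{average, up to }O(\chi)&7&2&2&-3
\end{array}
\]
Multiplying by $G_a=\Lambda(\hat\theta_a+O(\chi))$ gives $L\sqrt m\,M_{ab}=(H_{ab}+O(\chi))\Lambda/s$. With \eqref{eq:S}, this proves the second formula of \eqref{eq:drift}. \qed

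\section{Training Dynamics: The Two Phases and the Final Loss}

All times in $[0,m^P]$ are regular. So Lemma~\ref{lem:regular}(a),(c) and $g(z)\le\ell(z)\le e^{-z}$ give
\begin{equation}\label{eq:loss}
\min_iy_iF_i\ge\log s-O(1),\qquad\widehat L=\Theta(1/s).
\end{equation}
Choose $\eps_0$ small and $C_1$ large so that three things hold whenever $s\ge1+C_1$: $\Lambda\ge4$; all margins $y_iF_i$ are at least $1$; and each $O(\chi)$ in Lemma~\ref{lem:leading} is at most $1/4$ in every coordinate.

\subsection{Proof of Theorem~\ref{thm:phase1}}

The first and third items follow from \eqref{eq:balance}, \eqref{eq:loss} and the choice of $C_1$. The rates for $\ip{v_a,v_b}$ and $S_{ab}$ are in \eqref{eq:changes}. By \eqref{eq:flow}, the derivatives of $\ip{k_a,k_b}$ and $\ip{q_a,q_b}$ involve only key--query inner products, which are $O(\rho\eta)$. For these quantities the last bound in \eqref{eq:changes} therefore gains a factor $\eta$, and becomes $\tO(1/m^2)$.

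It remains to treat $\ip{w_j,w_{j'}}$. Since $\dot w_j=\zeta_jh$ and $T_1=O(1/\kappa)$, it suffices to show that $\ip{w_j,h}=O(1)$ on $[0,T_1]$ for every $j$. Note that $L^2\rho/\kappa$ and $L^2\rho\kappa/m^2$ are at most $\lambda^{2A}L/m\le1$.

We have $\norm h=O(L\sqrt\rho)$, so $\ip{w_j-w_j^{(0)},h}=O(L^2\rho/\kappa)=O(1)$. Next, $\dot v_a=r_au$ and Lemma~\ref{lem:regular}(e) give $\sum_{a\in J_i}\norm{v_a-v_a^{(0)}}=O(\kappa^{-1/2})$ for every $i$. Hence, by \eqref{eq:r}, the vector $h$ is within $O(\kappa^{-1/2}+L\sqrt\rho/m)=O(\kappa^{-1/2})$ of
\[
h_0=\frac1n\sum_ig_iy_i\sum_{a\in J_i}v_a^{(0)}.
\]
By Lemma~\ref{lem:init}, $\norm{w_j^{(0)}}\le\sqrt{2\kappa}$ and $\ip{w_j^{(0)},h_0}=O(1)$. Thus $\ip{w_j^{(0)},h}=O(1)$, as required. \qed

\subsection{Proof of Theorem~\ref{thm:phase2}}

For $t\ge T_1$, the derivatives in \eqref{eq:drift} have the signs of $\hat\theta_a\hat\theta_b$ and of $H_{ab}$. This gives the first two items. By \eqref{eq:balance}, each coordinate of $\theta/\Lambda$ is within $1/4$ of the corresponding coordinate of $(2,2,-3)$. Since $\Lambda\ge4$, this gives the last two. \qed

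\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Losses.}
The training loss is given by \eqref{eq:loss}. A test input may repeat a token, so we bound $Z(X)$ on average. By Lemma~\ref{lem:regular}(a),(b),
\[
\ell(yF(X))\le e^{-yF(X)}=O(1/s)\,e^{-yZ(X)}.
\]
Given the type, $y$ is fixed and $Z(X)$ is a sum of at most $L$ independent copies of $U=G^{(0)}_a$, with $a$ uniform in $[d]\setminus[3]$. Lemma~\ref{lem:init}(b) gives $|U|\le4\eps/\sqrt L$. Since $d-3\ge L$, it also gives $|\E U|\le4\eps/\sqrt{L(d-3)}\le4\eps/L$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
\[
\E\,e^{-yZ(X)}\le\Big(1+\frac{4\eps+16\eps^2}L\Big)^L=O(1).
\]
So $L_{\mathcal D}=O(1/s)$. At time $T^\star$ we have $s\ge\kappa T^\star\ge m^{P+1/2}$. This proves the first item and the lower bound on $\Lambda_\star$.

\medskip\noindent\textbf{Attention.}
Since the $\mu_a$ form an orthonormal basis, the expansion holds with $C_{ab}=S_{ab}^{(T^\star)}-S_{ab}^{(0)}$. For $a,b\le3$, formula \eqref{eq:drift} says that $dS_{ab}/d\Lambda=2\beta\Lambda H_{ab}+O(\beta(\eps\Lambda+1))$. Integrating from $\Lambda=1$ gives
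\begin{equation}\label{eq:integrated}
S_{ab}^{(t)}-S_{ab}^{(0)}=\beta\Lambda^2\big(H_{ab}+O(\eps+1/\Lambda)\big)\qquad(0\le t\le m^P).
\end{equation}
For $t\ge1$ we have $\Lambda\ge\frac12\log m\ge1/\eps$, so the error term is $O(\eps)$. Taking $t=T^\star$ gives the nine coefficients. If $\max(a,b)\ge4$, integrating the last bound of Lemma~\ref{lem:leading} in the same way gives $|C_{ab}|=O\big((\beta/n+\lambda\beta')\Lambda_\star^2\big)$. \qed

\end{document}
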